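\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Dual Geometry and the Exact Convergence Threshold for\\ Regular Smoothing Schedules in Inertial Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the inertial system with damping $\alpha/t$ driven by a dual-penalty smoothing of a supremum of smooth convex functions. For $\alpha>3$, its trajectories are known to converge weakly when the smoothing parameter satisfies $\int t\mu(t)\,dt<\infty$. We determine how far this condition can be relaxed within a class of regular schedules containing $t^{-r}$ for $0<r\le2$. For each fixed dual set in the simplex, each bounded strongly convex penalty and each $\alpha>3$, an explicit integral test is necessary and sufficient for convergence on all problems that have a minimizer. When the test fails, every trajectory of one finite-dimensional $C^\infty$ problem escapes to infinity, and no trajectory of a second, coercive problem converges. For log-sum-exp smoothing the test reads $\int t\mu^2\log^2\mu\,dt<\infty$, so the critical decay is $t^{-1}$. For a smooth penalty on a smooth, positively curved ambiguity set, the critical decay is $t^{-3/2}$, unless the penalty is constant on the boundary, in which case it is $t^{-1}$. In these examples the results include $\alpha=3$, and the counterexamples are planar and cover all monotone $C^1$ schedules that vanish too slowly.
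\end{abstract}

\section{Introduction}
Max-type scalarizations and finite-scenario distributionally robust optimization (DRO) both lead to the problem
\begin{equation*}
\min_{x\in\HH}\ \varphi(x):=\max_{\lambda\in Q}\langle\lambda,g(x)\rangle,
\end{equation*}
where $g=(g_1,\dots,g_m)$ has smooth convex components on a real Hilbert space $\HH$, and $Q$ is a compact convex subset of the probability simplex $\Delta_m$. Subtracting a strongly convex penalty $\D$ inside the maximum gives the smooth approximation \cite{Nes}
\begin{equation*}
\varphi_\mu(x):=\max_{\lambda\in Q}\{\langle\lambda,g(x)\rangle-\mu\D(\lambda)\}.
\end{equation*}
Adly, Maul\'en and Vilches \cite{AMV} combine this approximation with the continuous-time model of Nesterov's method \cite{SBC,ACPR} and study
\begin{equation}\label{eq:ode}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla\varphi_{\mu(t)}(x(t))=0,\qquad t\ge t_0>0.
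\end{equation}
For $\alpha>3$ they prove weak convergence to a minimizer of $\varphi$, provided that one exists, that $\mu$ is nonincreasing, and that
\begin{equation}\label{eq:old}
\int_{t_0}^{\infty}t\mu(t)\,dt<\infty .
\end{equation}
Qu and Bian \cite{QB} had used the same condition for abstract smoothing families. For $\mu(t)=t^{-r}$ it requires $r>2$. The Lipschitz bound for $\nabla\varphi_\mu$ grows like $1/\mu$, so a fast decay makes the system stiff. We ask how slowly $\mu$ may vanish before convergence is lost.

Condition \eqref{eq:old} comes from the uniform error bound $\varphi-\varphi_\mu=\mathcal O(\mu)$. The model of \cite{AMV} has more structure: its data are smooth and its dual set is finite-dimensional. We show that the answer then depends on the geometry of the pair $(Q,\D)$. For a linear subspace $V\subset\R^m$ that meets $Q$, set $\D_V:=\min_{Q\cap V}\D$ and
\begin{equation}\label{eq:modulus}
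\Omega_V(s):=\max_{\lambda\in Q}\Big\{\D_V-\D(\lambda)-\frac{\dist_V(\lambda)^2}{2s}\Big\},
\qquad
I_V(\mu):=\int_{t_0}^{\infty}\Omega_V(\mu(t))\,\frac{d}{dt}\big(t^2\mu(t)\big)\,dt .
\end{equation}
Thus $\Omega_V$ measures how much the penalty can be lowered by leaving $V$ slightly. For $\alpha>3$ and regular schedules (Hypothesis~\ref{h:reg} below), convergence holds for all admissible data $g$ exactly when every $I_V(\mu)$ is finite. Table~\ref{tab} gives the resulting conditions for common choices.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cllccc}
\hline
&Dual set&Penalty&$\omega(s)$&Must be integrable&$\mu=t^{-r}$, $0<r\le2$\\
\hline
(a)&polytope&Lipschitz&$s$&$t\mu^2$&$r>1$\\
(b)&simplex&entropy&$s\log^2s$&$t\mu^2\log^2\mu$&$r>1$\\
(c)&simplex&Tsallis, $0<q<1$&$s^{q/(2-q)}$&$t\mu^{2/(2-q)}$&$r>2-q$\\
(d)&round&$C^1$, nonconstant on $\partial Q$&$s^{1/3}$&$t\mu^{4/3}$&$r>3/2$\\
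(e)&round&$C^1$, constant on $\partial Q$&$s$&$t\mu^2$&$r>1$\\
\hline
\end{tabular}
\caption{Exact conditions on a regular schedule for $\alpha\ge3$. Here $\omega$ is the order of the largest modulus $\Omega_V$. The five cases are defined precisely in Section~\ref{sec:appl}.}\label{tab}
\end{table}

Several ingredients come from earlier work. Convexity with respect to the smoothing parameter is used in the discrete schemes of Tran-Dinh \cite{TD} and Bo\c t and B\"ohm \cite{BB}. They obtain value estimates with $\mu_k$ of order $1/k$, which corresponds to $\mu(t)$ of order $t^{-2}$. Comparison with a curve of finite length goes back to Attouch and Cominetti \cite{AC}, who used the path of minimizers for first-order flows; see \cite{BC} for the exponential penalty flow in linear programming. Our energies are those of \cite{ACPR} with a moving reference point, and we identify the limit by subtracting two energies, as Jang and Ryu \cite{JR} do (see also \cite{BFN}).

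The closest negative results are due to Morteza \cite{M1,M2}, who constructs escaping and oscillating trajectories for a fixed objective when $\alpha<3$. We borrow a potential from \cite{M1}, and our coercive example follows a back-and-forth scheme like that of \cite{M2}. For $\alpha\ge3$, however, a fixed smooth convex objective with a minimizer has only weakly convergent trajectories \cite{ACPR,JR}. The divergence found here is caused by the smoothing, and it persists for arbitrarily large damping. We are not aware of an earlier necessary condition on the schedule in \eqref{eq:ode}.

Our contributions are the following.
\begin{itemize}[leftmargin=2em]
\item If $\alpha>3$, the schedule is regular and some $I_V(\mu)$ is infinite, we construct two problems in dimension at most $m$. In the first, which is explicit and $C^\infty$, every trajectory tends to infinity. In the second, the minimizers form a segment and every trajectory is bounded but fails to converge (Theorem~\ref{t:div}).
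\item If $\alpha\ge3$, the schedule is regular and every $I_V(\mu)$ is finite, we prove weak convergence to a minimizer. The velocity is $\mathcal O(t^{-1})$ and the smoothed gap, corrected for its bias, is $\mathcal O(t^{-2})$. Both become little-$o$ estimates for $\alpha>3$ (Theorem~\ref{t:conv}).
\item We evaluate the test in the cases of Table~\ref{tab}. There the counterexamples are planar, include $\alpha=3$, and do not need the schedule to be regular (Theorem~\ref{t:table}).
\end{itemize}

Section~\ref{sec:prelim} states the hypotheses and develops the modulus $\Omega_V$. Section~\ref{sec:dyn} proves the test, and Section~\ref{sec:appl} applies it to multiobjective optimization and DRO. Three proofs are deferred to the appendix.

\section{Mathematical Preliminaries and the Dual Modulus}\label{sec:prelim}

\subsection{Notation and standing hypotheses}
The space $\R^m$ carries the Euclidean norm, and $\dist_V$ is the distance to $V$. The letters $c,C$ denote positive constants that may change from line to line and may depend on the trajectory. We write $\asymp$ for two-sided bounds with such constants, and we set $\beta:=\alpha-1$. The next two hypotheses are in force throughout.

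\begin{hypothesis}\label{h:pair}
The set $Q\subset\Delta_m$ is nonempty, compact and convex. The penalty $\D\colon Q\to[0,\mathcal C]$ is lower semicontinuous and $\sigma$-strongly convex.
\end{hypothesis}

\begin{hypothesis}\label{h:mu}
The schedule $\mu\in C^1([t_0,\infty))$ is positive and nonincreasing, and it tends to zero.
\end{hypothesis}

An \emph{instance} consists of a real Hilbert space $\HH$ and convex Fr\'echet differentiable functions $g_1,\dots,g_m$ on $\HH$, with gradients Lipschitz on bounded sets, such that $\argmin\varphi\neq\emptyset$. We use the following facts from \cite[Proposition~2.1, Remark~1 and Theorem~3.1]{AMV}. For $s>0$, the maximizer $\lambda^s(x)$ defining $\varphi_s(x)$ is unique, $0\le\varphi-\varphi_s\le\mathcal Cs$, and $\nabla\varphi_s(x)=\sum_i\lambda_i^s(x)\nabla g_i(x)$. One has $\varphi_s(x)=s\phi^*(g(x)/s)$, where $\phi^*$ is the conjugate of $\D$ extended by $+\infty$ outside $Q$. Since $\nabla\phi^*$ is $1/\sigma$-Lipschitz, $(x,s)\mapsto\varphi_s(x)$ is $C^1$. For all initial data, \eqref{eq:ode} has a unique global $C^2$ solution, called a \emph{trajectory}.

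For $\alpha\ge3$, integrating the energy inequality of \cite[Proposition~3.1]{AMV} gives
\begin{equation}\label{eq:values}
\varphi(x(t))-\min\varphi\le\frac{C}{t^2}\Big(1+\int_{t_0}^ts\mu(s)\,ds\Big)\longrightarrow0 .
\end{equation}
The values therefore converge for every schedule, and only the convergence of $x(t)$ is in question.

\begin{hypothesis}[Regular schedule]\label{h:reg}
The schedule is $C^2$, and there is a constant $K$ such that $\nu:=\mu+\frac t2\dot\mu$ satisfies $\nu\ge0$ and $0\le-t\dot\nu\le K\mu$ for all large $t$.
\end{hypothesis}

This holds for $ct^{-2}$, and for $ct^{-r}(\log t)^{-k}$ with $0<r<2$ and $k\in\R$. When studying the tail of a trajectory, we increase $t_0$ so that the inequalities hold on all of $[t_0,\infty)$. We write
\[
\kappa(t):=t^2\mu(t),\qquad\text{so that}\qquad 0\le\dot\kappa=2t\nu\le2t\mu .
\]

We will often use the following elementary fact.

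\begin{lemma}\label{l:avg}
Let $\gamma>0$, let $u$ be $C^1$ on $[t_0,\infty)$, and set $w:=t\dot u+\gamma u$. If $w$ is bounded, so is $u$. If $u$ is real-valued and $w\to l\in\R\cup\{+\infty\}$, then $u\to l/\gamma$.
\end{lemma}
\begin{proof}
Both assertions follow from $u(t)=(t_0/t)^\gamma u(t_0)+t^{-\gamma}\int_{t_0}^ts^{\gamma-1}w(s)\,ds$.
\end{proof}

\subsection{The Dual Modulus}
Let $\mathcal V$ be the family of linear subspaces of $\R^m$ that meet $Q$. For $V\in\mathcal V$, let $\lambda_V$ be the minimizer of $\D$ on $Q\cap V$, and put $\Omega_V(0):=0$.

\begin{lemma}\label{l:omega}
The function $\Omega_V$ is nondecreasing, takes values in $[0,\mathcal C]$, and tends to $0$ as $s\downarrow0$. Moreover, $\Omega_V(Ls)\le L\,\Omega_V(s)$ for $L\ge1$. In particular, $\Omega_V$ is locally Lipschitz on $(0,\infty)$.
\end{lemma}
\begin{proof}
Monotonicity and the upper bound are clear, and $\lambda=\lambda_V$ gives $\Omega_V\ge0$. A maximizer in \eqref{eq:modulus} therefore satisfies $\dist_V(\lambda)^2\le2\mathcal Cs$. As $s\downarrow0$, the maximizers cluster only in $Q\cap V$, so lower semicontinuity of $\D$ gives $\Omega_V(s)\to0$. Finally, let $\lambda$ attain $\Omega_V(Ls)$. Testing $\Omega_V(s)$ with $\lambda_V+(\lambda-\lambda_V)/L$ and using convexity of $\D$ gives $\Omega_V(s)\ge\Omega_V(Ls)/L$.
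\end{proof}

Fix an instance. Since $Q\subset\Delta_m$, subtracting $\min\varphi$ from every $g_i$ does not change \eqref{eq:ode}. In all proofs we may thus assume $\min\varphi=0$. To a minimizer $x^*$ we attach the subspace
\[
V(x^*):=\Big\{\lambda\in\R^m:\ \langle\lambda,g(x^*)\rangle=0,\ \ \sum_i\lambda_i\nabla g_i(x^*)=0\Big\}.
\]
The condition $0\in\partial\varphi(x^*)$ says that $V(x^*)\in\mathcal V$. By convexity,
\[
Q\cap V(x^*)=\{\lambda\in Q:\ \langle\lambda,g(x)\rangle\ge0\ \text{ for all }x\in\HH\}.
\]
This is the set of dual solutions, and it does not depend on $x^*$. Let $\bar\lambda$ be the minimizer of $\D$ on it. For $s\ge0$, define the \emph{corrected gap}
\[
F(x,s):=\varphi_s(x)-\min\varphi+s\D(\bar\lambda)=\max_{\lambda\in Q}\big\{\langle\lambda,g(x)\rangle+s(\D(\bar\lambda)-\D(\lambda))\big\}.
\]
It is jointly convex in $(x,s)$. Comparing the maximizer with $\bar\lambda$ and using strong concavity gives, for $s>0$,
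\begin{equation}\label{eq:dual}
F(x,s)\ge\frac{\sigma s}{2}\|\lambda^s(x)-\bar\lambda\|^2\ge0 .
\end{equation}

At a minimizer, $F(x^*,s)$ can be of order $s$. The next proposition, proved in Appendix~\ref{app:curve}, uses the smoothness of the data to reduce this error by a small displacement of $x^*$.

\begin{proposition}\label{p:curve}
Let $x^*\in\argmin\varphi$, $V=V(x^*)$ and $s_0>0$. There are $L\ge1$, $C>0$ and a curve $b\colon[0,s_0]\to\HH$ with $b(0)=x^*$ such that, for all $s,s'\in[0,s_0]$,
\[
\|b(s)-b(s')\|\le C\big|\sqrt s-\sqrt{s'}\big|\qquad\text{and}\qquad F(b(s),s)\le s\,\Omega_V(Ls).
\]
\end{proposition}

\section{Inertial dynamics with slowly vanishing smoothing}\label{sec:dyn}
We first derive an energy inequality, which will be used in both directions of the test.

\subsection{An Energy with a Moving Reference Point}
Assume Hypothesis~\ref{h:reg} and $\alpha\ge3$. Fix a trajectory $x$ and a minimizer $x^*$, and take $V$, $L$ and $b$ from Proposition~\ref{p:curve} with $s_0=\mu(t_0)$. For $\gamma\in[2,\beta]$, set
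\[
\nu_\gamma:=\mu+\frac t\gamma\dot\mu=\Big(1-\frac2\gamma\Big)\mu+\frac2\gamma\nu,\qquad a:=b\circ\nu_\gamma .
\]
The function $\nu_\gamma$ is nonincreasing and $0\le\nu_\gamma\le\mu$. Hence $a$ is locally absolutely continuous, $a(t)\to x^*$, and $\|\dot a\|\in L^1(t_0,\infty)$. If $\gamma>2$, then $\nu_\gamma\ge c\mu$ and $t|\dot\nu_\gamma|\le C\mu$. Thus $t\|\dot a\|\le C\sqrt\mu$, and
\begin{equation}\label{eq:a2}
t\|\dot a\|^2\in L^1(t_0,\infty)\qquad(\gamma>2).
\end{equation}
Define $Z(t):=F(x(t),\mu(t))\ge0$, $p(t):=\Omega_V(L\mu(t))$, and
\[
\E_\gamma:=t^2Z+\frac12\|\gamma(x-a)+t\dot x\|^2+\frac{\gamma(\beta-\gamma)}2\|x-a\|^2 .
\]
By Lemma~\ref{l:omega}, $p$ is locally Lipschitz and nonincreasing, and it tends to zero.

\begin{proposition}
For almost every $t\ge t_0$,
\begin{equation}\label{eq:energy}
\dot\E_\gamma+(\gamma-2)tZ+(\beta-\gamma)t\|\dot x\|^2\le\Big((\gamma-2)\frac\kappa t+\dot\kappa\Big)p+\gamma\|\beta(x-a)+t\dot x\|\,\|\dot a\| .
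\end{equation}
\end{proposition}
\begin{proof}
Below, derivatives of $F$ are evaluated at $(x(t),\mu(t))$. By \eqref{eq:ode}, the derivative of $\gamma(x-a)+t\dot x$ is $-(\beta-\gamma)\dot x-t\nabla_xF-\gamma\dot a$. Since $t\dot\mu=\gamma(\nu_\gamma-\mu)$, we obtain
\[
\dot\E_\gamma=2tZ-(\beta-\gamma)t\|\dot x\|^2+\gamma t\big[\langle\nabla_xF,a-x\rangle+(\nu_\gamma-\mu)\partial_sF\big]-\gamma\langle\beta(x-a)+t\dot x,\dot a\rangle .
\]
By joint convexity and Proposition~\ref{p:curve}, the bracket is at most $F(a,\nu_\gamma)-Z\le\nu_\gamma p-Z$. It remains to note that $\gamma t\nu_\gamma=(\gamma-2)\kappa/t+\dot\kappa$.
\end{proof}

\subsection{Convergence When the Test Holds}

\begin{theorem}\label{t:conv}
Assume Hypotheses~\ref{h:pair}--\ref{h:reg}, $\alpha\ge3$, and $I_V(\mu)<\infty$ for every $V\in\mathcal V$. Then the following hold for every trajectory of every instance.
\begin{enumerate}[label={\rm(\roman*)}]
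\item $x(t)$ converges weakly to a minimizer of $\varphi$.
\item $F(x(t),\mu(t))=\mathcal O(t^{-2})$, $\ \|\dot x(t)\|=\mathcal O(t^{-1})$, and $\ \|\lambda^{\mu(t)}(x(t))-\bar\lambda\|=\mathcal O\big(t^{-1}\mu(t)^{-1/2}\big)$.
\item If $\alpha>3$, the estimates in {\rm(ii)} hold with $o$ in place of $\mathcal O$.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii) By Lemma~\ref{l:omega}, $\int\dot\kappa p\le L\,I_V(\mu)<\infty$. The definition of $\E_2$ gives $\|\beta(x-a)+t\dot x\|\le C\sqrt{\E_2}$, also when $\beta=2$. Hence \eqref{eq:energy} yields
\[
\dot\E_2+(\beta-2)t\|\dot x\|^2\le\dot\kappa p+C\|\dot a\|(1+\E_2).
\]
By Gronwall's lemma, $\E_2$ is bounded. The right-hand side is then integrable, so $\E_2$ has a finite limit and $(\beta-2)t\|\dot x\|^2$ is integrable. Since $2x+t\dot x$ is bounded, Lemma~\ref{l:avg} shows that $x$ and $t\dot x$ are bounded. Together with $t^2Z\le\E_2$ and \eqref{eq:dual}, this proves (ii).

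(i) Put $W:=Z+\frac12\|\dot x\|^2$ and $h:=\frac12\|x-x^*\|^2$. Expanding the squares and using $a\to x^*$, we find
\begin{equation}\label{eq:expand}
\E_\gamma=t^2W+\gamma(t\dot h+\beta h)+o(1).
\end{equation}
By \eqref{eq:values} and weak lower semicontinuity, all weak sequential cluster points of $x$ are minimizers. Let $x_1^*,x_2^*$ be two of them, with associated functions $h_1,h_2$. Since $W$ does not depend on the chosen minimizer, \eqref{eq:expand} with $\gamma=2$ shows that $t(\dot h_1-\dot h_2)+\beta(h_1-h_2)$ converges. By Lemma~\ref{l:avg}, so does $h_1-h_2$, and hence so does $\langle x(t),x_2^*-x_1^*\rangle$. Evaluating this limit at both cluster points gives $x_1^*=x_2^*$. As $x$ is bounded, (i) follows.

(iii) Now $\beta>2$. For $t\ge T$ we have $\kappa(t)p(t)\le\kappa(T)p(t)+\int_T^\infty\dot\kappa p$, so $\kappa p\to0$. Thus \eqref{eq:energy} with $\gamma=\beta$ takes the form
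\begin{equation}\label{eq:window}
\dot\E_\beta+(\beta-2)tZ\le e(t),\qquad e\ge0,\qquad\lim_{T\to\infty}\int_{T/4}^{4T}e(t)\,dt=0 .
\end{equation}
Since $t\|\dot x\|^2$ is integrable, the Cauchy--Schwarz inequality gives $\int_{T/4}^{4T}\|\dot x\|\,dt\to0$. So the oscillation of $h$ on $[T/4,4T]$ tends to zero, and there are $T_-\in[T/4,T/2]$ and $T_+\in[2T,4T]$ with $T_\pm\|\dot x(T_\pm)\|\to0$. By \eqref{eq:expand},
\[
\E_\beta=\E_2+(\beta-2)(t\dot h+\beta h)+o(1),\qquad(\beta-2)t^2W=\beta\E_2-2\E_\beta+o(1).
\]
The first identity gives $\E_\beta(T_+)-\E_\beta(T_-)\to0$. By \eqref{eq:window}, both $\int_{T_-}^{T_+}tZ\,dt$ and the oscillation of $\E_\beta$ on $[T_-,T_+]$ then tend to zero. By the second identity, the oscillation of $t^2W$ on that interval tends to zero. Since also $\int_{T_-}^{T_+}t^2W\,\frac{dt}t\to0$, we conclude that $T^2W(T)\to0$. With \eqref{eq:dual}, this proves (iii).
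\end{proof}

\subsection{Divergence When the Test Fails}
We treat two situations together. In each, $V\in\mathcal V$ is fixed.
\begin{enumerate}[label={\rm(\Alph*)}]
\item Hypothesis~\ref{h:reg} holds and $I_V(\mu)=\infty$. The admissible dampings are $\alpha>3$.
\item $V$ is a hyperplane and $Q$ lies on one side of it; there is $M>1$ with $\Omega_V(s/M)\le\frac12\Omega_V(s)$ for all small $s$; and $\int_{t_0}^\infty t\mu\,\Omega_V(\mu)\,dt=\infty$. The admissible dampings are $\alpha\ge3$.
\end{enumerate}

Let $\HH=V^\perp\times\R$, with points $x=(y,z)$, where $y=(y_1,\dots,y_m)\in V^\perp$. This space has dimension at most $m$, and dimension $2$ in case (B). A \emph{valley instance} is one of the form
\[
g_i(y,z)=U(y,z)+y_i,\qquad i=1,\dots,m,
\]
where $U\ge0$ is convex, even in $y$, has a globally Lipschitz gradient, and vanishes at some point $x^*=(0,z^*)$. Since $\langle\lambda_V,y\rangle=0$, we have $\varphi\ge U$, with equality when $y=0$. Hence $\min\varphi=0$, $x^*$ is a minimizer, and $V(x^*)=V$. The inequality $\langle\lambda,y\rangle\ge-\frac{1}{2P}\dist_V(\lambda)^2-\frac P2\|y\|^2$ gives
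\begin{equation}\label{eq:floor}
F(x,s)-U(x)\ge s\,\Omega_V(Ps)-\frac P2\|y\|^2\qquad\text{for all }s,P>0 .
\end{equation}

The main step is to show that the smoothing keeps $y(t)$ away from zero in an integral sense.

\begin{proposition}\label{p:key}
In case {\rm(A)} or {\rm(B)}, for every admissible $\alpha$, every bounded trajectory of a valley instance satisfies $\int_{t_0}^\infty t\|y(t)\|^2\,dt=\infty$.
\end{proposition}
\begin{proof}
Suppose that the integral is finite.

\emph{Case (A).} Fix $\gamma\in(2,\beta)$. Since $x$ is bounded, the last term of \eqref{eq:energy} is at most
\[
(\beta-\gamma)t\|\dot x\|^2+C\|\dot a\|+Ct\|\dot a\|^2 ,
\]
and the last two summands are integrable by \eqref{eq:a2}. Set
\[
R:=t^2Z-\kappa p,\qquad A(T):=\int_{t_0}^T\kappa|\dot p|\,dt .
\]
We integrate \eqref{eq:energy}, using $\E_\gamma\ge t^2Z$ and $\int_{t_0}^T\dot\kappa p\le\kappa(T)p(T)+A(T)$. This gives
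\begin{equation}\label{eq:Rupper}
R(T)+(\gamma-2)\int_{t_0}^TR(t)\,\frac{dt}t\le C+A(T).
\end{equation}

Choose $N>1$ with $(\gamma-2)\log N=2$, and put $P:=LN^2$. As $\kappa$ is nondecreasing, $N^2\mu(t)\ge\mu(t/N)$ for $t\ge Nt_0$, so that $\Omega_V(P\mu(t))\ge p(t/N)$. For these $t$, \eqref{eq:floor} yields
\begin{equation}\label{eq:Rlower}
R(t)+\frac P2t^2\|y(t)\|^2\ge\kappa(t)\big(p(t/N)-p(t)\big)\ge A(t)-A(t/N).
\end{equation}
Since $A$ is nondecreasing,
\[
\int_{Nt_0}^T\big(A(t)-A(t/N)\big)\frac{dt}t=\int_{T/N}^TA(t)\frac{dt}t-\int_{t_0}^{Nt_0}A(t)\frac{dt}t\ge A(T/N)\log N-C .
\]
Insert \eqref{eq:Rlower} into both terms on the left of \eqref{eq:Rupper}. Using the integrability of $t\|y\|^2$, we get
\[
A(T)-A(T/N)+2A(T/N)\le C+A(T)+\frac P2T^2\|y(T)\|^2 ,
\]
that is, $A(T/N)\le C+\frac P2T^2\|y(T)\|^2$. Integrability of $t\|y\|^2$ also implies $\liminf_{T\to\infty}T^2\|y(T)\|^2=0$, so $A$ is bounded. Since $p(t)=\int_t^\infty|\dot p|$, Tonelli's theorem gives
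\[
I_V(\mu)\le\int_{t_0}^\infty\dot\kappa p\,dt\le\int_{t_0}^\infty\kappa|\dot p|\,dt<\infty,
\]
a contradiction.

\emph{Case (B).} Let $n$ be a unit normal of $V$ with $\langle n,\lambda\rangle\le0$ on $Q$, and write $y=\eta n$. For $\xi\in\R$, let $\lambda(\xi)$ attain
\[
\psi(\xi):=\max_{\lambda\in Q}\{\xi\langle n,\lambda\rangle+\D_V-\D(\lambda)\}.
\]
The function $f(\xi):=-\psi'(\xi)=\dist_V(\lambda(\xi))$ is nonnegative and nonincreasing. Since $F(x,s)=U(x)+s\psi(\eta/s)$, we have
\[
\ddot\eta+\frac\alpha t\dot\eta+\partial_\eta U=f(\eta/\mu).
\]
Here $|\partial_\eta U|\le C|\eta|$, because $U$ is even in $\eta$. Fix a smooth $\zeta\ge0$ supported in $(1/2,4)$ and equal to $1$ on $[1,2]$. Multiplying the equation by $\zeta(t/T)$ and integrating by parts, we obtain, for large $T$,
\[
\frac1T\int_T^{2T}f(\eta/\mu)\,dt\le\frac CT\int_{T/2}^{4T}|\eta|\,dt\le CY_T,\qquad Y_T:=\Big(\frac1T\int_{T/2}^{4T}\eta^2\,dt\Big)^{1/2}.
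\]
Put $s:=\mu(2T)$ and $\xi:=2Y_T/s$. By Chebyshev's inequality, $|\eta|\le2Y_T$ on at least three quarters of $[T,2T]$, and there $\eta/\mu\le\xi$. Hence $f(\xi)\le CY_T$.

Now use \eqref{eq:floor} with $P=1$, and test $\Omega_V(s/M)$ with $\lambda(\xi)$. Since $\xi f(\xi)\ge0$, we get
\[
\Omega_V(s)\le\psi(\xi)+\frac{s\xi^2}2,\qquad\Omega_V(s/M)\ge\psi(\xi)-\frac{Mf(\xi)^2}{2s}.
\]
Subtracting gives $\frac s2\Omega_V(s)\le2Y_T^2+\frac M2f(\xi)^2\le CY_T^2$ for large $T$. Finally, $\int_{2t_0}^\infty TY_T^2\,dT\le2\int_{t_0}^\infty t\eta^2\,dt<\infty$. Thus $t\mu\,\Omega_V(\mu)$ is integrable, a contradiction.
\end{proof}

To turn this transverse displacement into motion along the solution set, we use the potential of \cite{M1}. Fix a smooth convex function $\chi$ on $[0,\infty)$ that is constant near $0$ and satisfies $\chi(\rho)=\rho$ for $\rho\ge1$. Then $0\le\chi'\le1$ and $\chi(\rho)\ge\rho$. Set
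\[
G(y,z):=\chi\big(\sqrt{\|y\|^2+z^2}\big)-z .
\]
This function is convex, $C^\infty$ and even in $y$, and its gradient is globally Lipschitz and bounded by $2$. It satisfies $G(x)\ge\|x\|-z\ge0$ and vanishes on $\{0\}\times[1,\infty)$. For $x\neq0$ we have $-\partial_zG\ge1-|z|/\|x\|\ge\|y\|^2/(2\|x\|^2)$. Hence, on all of $\HH$,
\begin{equation}\label{eq:push}
-\partial_zG(x)\ge\frac{\|y\|^2}{2(1+\|x\|^2)} .
\end{equation}

\begin{theorem}\label{t:div}
Assume Hypotheses~\ref{h:pair} and~\ref{h:mu}, and that {\rm(A)} or {\rm(B)} holds.
\begin{enumerate}[label={\rm(\roman*)}]
\item For the valley instance with $U=G$, one has $z(t)\to+\infty$ for every admissible $\alpha$ and all initial data.
\item There is a valley instance with $\varphi$ coercive and $\argmin\varphi=\{0\}\times[-1,1]$ such that, for every admissible $\alpha$ and all initial data, the trajectory is bounded and
\[
\liminf_{t\to\infty}z(t)\le-\tfrac12,\qquad\limsup_{t\to\infty}z(t)\ge\tfrac12 .
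\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The function $w:=t\dot z+\beta z$ satisfies $\dot w=-t\,\partial_zG\ge0$. Suppose that its limit is finite. Then $z$ is bounded by Lemma~\ref{l:avg}, and $\|x\|\le G(x)+z\le\varphi(x)+z$ is bounded by \eqref{eq:values}. Now \eqref{eq:push} gives $\dot w\ge ct\|y\|^2$, which contradicts Proposition~\ref{p:key}. Hence $w\to+\infty$, and so $z\to+\infty$.

Assertion (ii) is proved in Appendix~\ref{app:osc}.
\end{proof}

The instance in (i) depends only on $V$, whereas that in (ii) also depends on $(Q,\D)$ and on the schedule. In both, $\nabla\varphi_\mu$ is globally Lipschitz with constant $\mathcal O(1/\mu)$, as in the setting of \cite{QB}. Theorems~\ref{t:conv} and~\ref{t:div} combine into the announced characterization.

\begin{theorem}\label{t:main}
Assume Hypotheses~\ref{h:pair}--\ref{h:reg} and $\alpha>3$. The following are equivalent.
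\begin{enumerate}[label={\rm(\roman*)}]
\item $I_V(\mu)<\infty$ for every linear subspace $V\subset\R^m$ that meets $Q$.
\item Every trajectory of every instance converges weakly to a minimizer.
\item Every $C^\infty$ instance with $\dim\HH\le m$ has at least one bounded trajectory.
\item Every instance with $\varphi$ coercive and $\dim\HH\le m$ has at least one convergent trajectory.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{t:conv} shows that (i) implies (ii), which implies (iii) and (iv). If (i) fails, then (A) holds for some $V$, and Theorem~\ref{t:div} disproves both (iii) and (iv).
\end{proof}

In particular, the admissible regular schedules are the same for all $\alpha>3$: stronger damping cannot compensate for slow smoothing.

\section{Applications}\label{sec:appl}
Let $E$ be the affine hull of $\Delta_m$. We call $Q$ \emph{round} if $m\ge3$, $Q$ has nonempty interior in $E$, and its boundary $\partial Q$ in $E$ is $C^2$ with positive principal curvatures. The cases of Table~\ref{tab} are as follows.
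\begin{enumerate}[label=(\alph*)]
\item $Q$ is a polytope with more than one point, and $\D$ is Lipschitz on $Q$.
\item $Q$ is a polytope containing both a point with positive coordinates and a point with a zero coordinate, such as $\Delta_m$ with $m\ge2$. The penalty is $\KL(\lambda\|u)=\sum_i\lambda_i\log(\lambda_i/u_i)$ for a positive prior $u\in\Delta_m$.
\item $Q$ is as in (b), and $\D(\lambda)=m^{1-q}-\sum_i\lambda_i^q$ with $0<q<1$.
\item $Q$ is round, and $\D$ has a $C^1$ extension near $Q$ and is not constant on $\partial Q$.
\item $Q$ is round, and $\D$ has a $C^1$ extension near $Q$ and is constant on $\partial Q$.
\end{enumerate}
The next proposition is proved in Appendix~\ref{app:moduli}.

\begin{proposition}\label{p:moduli}
In each case, let $\omega$ be the function in Table~\ref{tab}. As $s\downarrow0$, one has $\Omega_V(s)=\mathcal O(\omega(s))$ for every $V\in\mathcal V$. Moreover, $\Omega_V(s)\asymp\omega(s)$ for some hyperplane $V\in\mathcal V$ that has $Q$ on one side.
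\end{proposition}

\begin{theorem}\label{t:table}
Assume Hypotheses~\ref{h:pair} and~\ref{h:mu}, $\alpha\ge3$, and one of the cases {\rm(a)--(e)}. Set $J:=\int_{t_0}^\infty t\mu\,\omega(\mu)\,dt$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $J<\infty$ and Hypothesis~\ref{h:reg} holds, then all conclusions of Theorem~\ref{t:conv} hold.
\item If $J=\infty$, then both counterexamples of Theorem~\ref{t:div} exist with $\HH=\R^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), the bounds $0\le\dot\kappa\le2t\mu$ and $\Omega_V=\mathcal O(\omega)$ give $I_V(\mu)<\infty$ for all $V$. For (ii), take the hyperplane of Proposition~\ref{p:moduli}. In each case there is $\theta>0$ with $\omega(s/M)/\omega(s)\to M^{-\theta}$ as $s\downarrow0$. Hence (B) holds with $M$ large enough.
\end{proof}

\subsection{Multiobjective Optimization}
The Chebyshev scalarization $\max_ig_i$ corresponds to $Q=\Delta_m$, and case (b) with the uniform prior is log-sum-exp smoothing. The schedule $t^{-r}$ guarantees convergence for $1<r\le2$, a range excluded by \eqref{eq:old}, and does not for $0<r\le1$. For $m=2$, the counterexample is $g_1=G(\eta,z)$ and $g_2=G(\eta,z)+\eta$ on $\R^2$, so that
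\[
\varphi_\mu(\eta,z)=\chi\big(\sqrt{\eta^2+z^2}\big)-z+\mu\log\frac{1+e^{\eta/\mu}}2 .
\]
With $\mu(t)=1/t$ and any $\alpha\ge3$, all its trajectories tend to infinity.

The test also separates entropic from quadratic smoothing. The schedule $t^{-1}(\log t)^{-k}$ guarantees convergence exactly for $k>3/2$ with the entropy, and exactly for $k>1/2$ with a quadratic penalty.

\begin{remark}
The $t^{-2}$ rate in Theorem~\ref{t:conv} concerns the corrected gap. For the original gap it gives $\varphi(x(t))-\min\varphi\le Z+\mathcal C\mu=\mathcal O(\mu(t))$, and this order is attained. Indeed, take $g=(x,-2x)$ on $\R$, log-sum-exp smoothing and $\mu=t^{-r}$ with $1<r<2$. The weights converge to $\bar\lambda=(2/3,1/3)$, so $e^{3x/\mu}\to2$ and $\varphi(x(t))\sim\frac{\log2}3\mu(t)$.
\end{remark}

\subsection{Distributionally Robust Optimization}
In DRO, $Q$ is the ambiguity set and $\bar\lambda$ is a worst-case distribution. The moment-constrained sets with KL penalty considered in \cite{AMV} fall under case (b), unless they are singletons. For $\mu=t^{-r}$ with $1<r<2$ and $\alpha\ge3$, the decisions therefore converge weakly, while the distributions converge at the rate $\mathcal O(t^{r/2-1})$.

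For curved ambiguity sets, the critical exponent depends on whether the penalty matches the set. Let $m\ge3$, let $u$ be uniform, and take $\D=\KL(\cdot\|u)$. Let $Q$ be a ball of positive radius around $u$, contained in the relative interior of $\Delta_m$. If $Q$ is a KL ball, case (e) applies and the critical decay is $t^{-1}$. If $Q$ is a Euclidean ball, case (d) applies and it is $t^{-3/2}$. To see that $\D$ is not constant on the Euclidean sphere, note that its critical points there satisfy $\log\lambda_i=c_1\lambda_i+c_2$ for real multipliers $c_1,c_2$. They thus have at most two distinct coordinates, whereas some points of the sphere have three.

\section{Concluding Remarks}
For dual sets in the simplex, regular schedules and $\alpha>3$, the integrals $I_V(\mu)$ decide whether convergence of \eqref{eq:ode} is guaranteed. For the examples of Table~\ref{tab}, condition \eqref{eq:old} can be relaxed by a power of $t$, and planar problems show exactly where this relaxation ends.

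Two questions remain open. At $\alpha=3$, we have proved necessity only in situation (B), which covers Table~\ref{tab} but not every pair $(Q,\D)$. In addition, our convergence proof uses Hypothesis~\ref{h:reg} to control the moving reference point, and we do not know the exact condition for schedules that are merely monotone.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{p:curve}}\label{app:curve}
Let $\ell>2\mathcal Cs_0$ be a Lipschitz constant for all $\nabla g_i$ on the closed unit ball around $x^*$. Write $g^*:=g(x^*)$ and $B\lambda:=\sum_i\lambda_i\nabla g_i(x^*)$, and recall that $\D(\bar\lambda)=\D_V$. For $0<s\le s_0$, let $d_s$ minimize the continuous, strongly convex function
\[
\Theta_s(d):=\max_{\lambda\in Q}\big\{\langle\lambda,g^*\rangle+\langle B\lambda,d\rangle+s(\D_V-\D(\lambda))\big\}+\frac\ell2\|d\|^2 .
\]
The expression in braces is concave and upper semicontinuous in $\lambda$, and $Q$ is compact and convex. The minimax theorem gives
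\[
\Theta_s(d_s)=\max_{\lambda\in Q}\Big\{\langle\lambda,g^*\rangle-\frac{\|B\lambda\|^2}{2\ell}+s(\D_V-\D(\lambda))\Big\}.
\]
On $Q$ we have $-\|g^*\|\le\langle\lambda,g^*\rangle\le0$. Hence, for some $L\ge1$,
\[
-\langle\lambda,g^*\rangle+\frac{\|B\lambda\|^2}{2\ell}\ge\frac{\langle\lambda,g^*\rangle^2}{1+\|g^*\|}+\frac{\|B\lambda\|^2}{2\ell}\ge\frac{\dist_V(\lambda)^2}L ,
\]
because the middle expression is a nonnegative quadratic form on $\R^m$ with kernel $V$. It follows that $\Theta_s(d_s)\le s\,\Omega_V(Ls/2)\le\mathcal Cs$.

Choosing $\lambda=\lambda_V$ shows that $\Theta_s(d)\ge\frac\ell2\|d\|^2$, so $\|d_s\|\le\sqrt{s/s_0}\le1$. We may therefore apply the descent lemma to each $g_i$. Since $Q\subset\Delta_m$, this gives
\[
F(x^*+d_s,s)\le\Theta_s(d_s)\le s\,\Omega_V(Ls/2).
\]

Let $s_k:=2^{-k}s_0$. Define $b(0):=x^*$ and $b(s_k):=x^*+d_{s_k}$, and extend $b$ affinely to each interval $[s_{k+1},s_k]$. On such an interval, joint convexity of $F$ yields
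\[
F(b(s),s)\le s\,\Omega_V(Ls_k/2)\le s\,\Omega_V(Ls).
\]
In its interior, $\|b'(s)\|\le4/\sqrt{s_0s_k}\le4/\sqrt{s_0s}$. As $b$ is continuous at $0$, integrating this bound completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:div}(ii)}\label{app:osc}
We superpose potentials that push in opposite directions at successively smaller scales of $\|y\|$.

\emph{Building blocks.} Let $B_\delta$ be the closed ball of radius $\delta\ge0$ around the origin of $V^\perp$. For $\varepsilon=\pm1$, set
\[
G_\delta^\varepsilon(y,z):=\min_{v\in B_\delta}G(y-v,3+\varepsilon z)=G(y-\proj_{B_\delta}y,\,3+\varepsilon z).
\]
This function is convex, nonnegative and even in $y$. It is positive when $\|y\|>\delta$, and it vanishes when $\|y\|\le\delta$ and $|z|\le2$. Freezing the optimal $v$ gives a smooth majorant touching it at the given point, so
\[
\nabla G_\delta^\varepsilon(y,z)=\nabla G_0^\varepsilon(y-\proj_{B_\delta}y,\,z).
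\]
Let $\ell$ be a Lipschitz constant of $\nabla G$. Then $\nabla G_\delta^\varepsilon$ is $\ell$-Lipschitz and bounded by $2$, and $\|\nabla G_\delta^\varepsilon-\nabla G_0^\varepsilon\|_\infty\le\ell\delta$.

Put $S:=\{0\}\times[-1,1]$, $U_0(z):=\frac12\max\{|z|-1,0\}^2$ and $\varepsilon_k:=(-1)^k$. For positive numbers $c_j,\delta_j$ to be chosen, and $k\ge1$, let
\[
U_k:=U_0+\sum_{j=1}^{k-1}c_jG_{\delta_j}^{\varepsilon_j}+c_kG_0^{\varepsilon_k}.
\]
Each $U_k$ defines a valley instance, is coercive, and has zero set $S$.

\emph{One stage.} We claim that, for admissible $\alpha$, every trajectory of $U_k$ satisfies $\varepsilon_kz(t)>1/2$ at arbitrarily large times. By \eqref{eq:values} and $U_k\le\varphi$, the trajectory is bounded and $\dist_S(x(t))\to0$. For large $t$, the terms with $1\le j<k$ therefore vanish near $x(t)$. Suppose that $\varepsilon_kz\le1/2$ for all large $t$. Then $\varepsilon_kU_0'(z)\le0$, and \eqref{eq:push} gives
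\[
\frac d{dt}\big[\varepsilon_k(t\dot z+\beta z)\big]=-t\,\varepsilon_k\partial_zU_k\ge ct\|y\|^2 .
\]
By Proposition~\ref{p:key} and Lemma~\ref{l:avg}, $\varepsilon_kz\to+\infty$. This contradiction proves the claim.

\emph{Stability.} Write the set of triples $(\alpha,x(t_0),\dot x(t_0))$ with admissible $\alpha$ as an increasing union of compact sets $\mathcal K_k$. By the claim, continuous dependence and compactness, there is $T_k$ such that the trajectories of $U_k$ satisfy
\[
\min_{\mathcal K_k}\ \max_{t_0+k\le t\le T_k}\varepsilon_kz(t)>\tfrac12 .
\]
On $[t_0,T_k]$, the vector field is globally Lipschitz in the state, uniformly on $\mathcal K_k$. Replacing $U_k$ by $U$ changes $\nabla\varphi_\mu$ by exactly $\nabla U-\nabla U_k$. By Gronwall's lemma, there is $\varrho_k>0$ such that the displayed inequality persists for every valley instance with $\|\nabla U-\nabla U_k\|_\infty\le\varrho_k$.

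\emph{Induction.} Start with $c_1=1$. Given $U_k$, choose $\varrho_k$ as above, with $\varrho_k\le\varrho_{k-1}/2$ if $k\ge2$. Then choose $\delta_k,c_{k+1}\in(0,2^{-k}]$ so small that
\[
\|\nabla U_{k+1}-\nabla U_k\|_\infty\le\ell c_k\delta_k+2c_{k+1}\le\varrho_k/2 .
\]
The limit $U:=U_0+\sum_{j\ge1}c_jG_{\delta_j}^{\varepsilon_j}$ defines a valley instance, since $\sum_jc_j<\infty$. It is coercive, and its zero set is $S$ because $\delta_j\to0$. Hence $\varphi$ is coercive, $\argmin\varphi=S$, and all trajectories are bounded by \eqref{eq:values}. Moreover, $\|\nabla U-\nabla U_k\|_\infty\le\varrho_k$ for all $k$. Any admissible triple lies in $\mathcal K_k$ for all large $k$. For each such $k$, its trajectory satisfies $(-1)^kz(t)>1/2$ at some $t\ge t_0+k$. \qed

\subsection{Proof of Proposition~\ref{p:moduli}}\label{app:moduli}
In cases (a)--(e), respectively, let $\vartheta(\delta)$ be
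\[
\delta,\qquad\delta\log(e/\delta),\qquad\delta^q,\qquad\delta^{1/2},\qquad\delta .
\]
For fixed $c>0$ and $\delta_0\in(0,1]$, a one-variable maximization gives
\[
\max_{0\le\delta\le\delta_0}\Big\{c\,\vartheta(\delta)-\frac{\delta^2}{2s}\Big\}\asymp\omega(s)\qquad(s\downarrow0).
\]
It therefore suffices to compare $\D_V-\D(\lambda)$ with $\vartheta(\dist_V(\lambda))$.

\emph{Upper bounds.} Fix $V\in\mathcal V$. For $\lambda\in Q$, put $\delta:=\dist_V(\lambda)\le1$. We show that $\D_V-\D(\lambda)\le C\vartheta(\delta)$.

If $Q$ is a polytope, Hoffman's error bound \cite{Hof} provides $\lambda'\in Q\cap V$ with $\|\lambda-\lambda'\|\le C\delta$. Since $\D_V\le\D(\lambda')$, the modulus of continuity of $\D$ gives the required bound in cases (a)--(c).

Now let $Q$ be round, and let $\lambda''$ be the projection of $\lambda$ onto $V\cap E$. By linear algebra, $d:=\|\lambda-\lambda''\|\le C\delta$. Suppose first that $V$ contains the center $\lambda_0$ of a ball of $E$ of radius $\rho>0$ lying in $Q$. If $d>0$, the point
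\[
\lambda':=\frac{\rho\lambda''+d\lambda_0}{\rho+d}=\frac{\rho}{\rho+d}\,\lambda+\frac d{\rho+d}\Big(\lambda_0+\rho\frac{\lambda''-\lambda}d\Big)
\]
belongs to $Q\cap V$ and lies within $Cd$ of $\lambda$. If $d=0$, take $\lambda'=\lambda$. As $\D$ is Lipschitz, $\D_V-\D(\lambda)\le C\delta$.

Otherwise, $V$ misses the interior of $Q$ in $E$. Then $V\cap E$ lies in the tangent hyperplane $\Pi\subset E$ of $Q$ at $\lambda_V$, so $\dist_\Pi(\lambda)\le C\delta$. Positive curvature gives $\|\lambda-\lambda_V\|^2\le C\dist_\Pi(\lambda)$, which settles (d). In case (e), the gradient of $\D$ within $E$ at $\lambda_V$ is normal to $\Pi$. By convexity,
\[
\D_V-\D(\lambda)\le\langle\nabla\D(\lambda_V),\lambda_V-\lambda\rangle\le C\dist_\Pi(\lambda)\le C\delta .
\]

\emph{Lower bounds.} Each supporting hyperplane of $Q$ in $E$ spans a hyperplane $V\in\mathcal V$ that has $Q$ on one side. We choose one such that, for all small $\delta$, some $\lambda\in Q$ satisfies $\dist_V(\lambda)\le\delta$ and $\D_V-\D(\lambda)\ge c\,\vartheta(\delta)$.

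In cases (a) and (e), take a supporting hyperplane that misses the minimizer of $\D$ on $Q$. It exists because $Q$ is not a singleton. By convexity, $\D$ decreases at least linearly along the segment from $\lambda_V$ to that minimizer.

In cases (b) and (c), take $V=\{\lambda_j=0\}$, where the $j$th coordinate vanishes somewhere on $Q$. Move from $\lambda_V$ a fraction $\delta$ of the way toward a point of $Q$ with positive coordinates. The coordinates that vanish at $\lambda_V$ lower $\D$ by at least $c\,\vartheta(\delta)$. The others change it by $\mathcal O(\delta)=o(\vartheta(\delta))$.

In case (d), $\partial Q$ is connected, so the tangential gradient of $\D$ is nonzero at some boundary point. Take the tangent hyperplane there; this point is then $\lambda_V$. Moving a small distance $\tau$ along $\partial Q$ in a descent direction lowers $\D$ by at least $c\tau$, while the distance to $V$ is at most $C\tau^2$. Choosing $\tau=\sqrt{\delta/C}$ completes the proof. \qed

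\end{document}
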